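# The limit laws of uniform reliability tests for absolutely regular forecasting systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform reliability tests accumulate forecast errors in the order of the forecast values and compare the largest excursion with $\kappa$, the maximum modulus of a Wiener process. We determine what can replace this universal null distribution when it fails. We consider stationary, absolutely regular, reliable systems with unit lead time, positive finite error variance and a continuous forecast distribution. No mixing rate is imposed. The subsequential limit laws of the test statistic in this class are exactly the laws of $\max(\kappa,Z)$, where $Z\in[0,\infty]$ is arbitrary and independent of $\kappa$. A single system exhibits all of them. It satisfies the assumptions under which Bröcker (2020) asserts universality, so that theorem needs a further hypothesis. Within the same class, a test with correct asymptotic size at one level has correct size at all smaller levels. The classification fails if absolute regularity is weakened to ergodicity.

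## 1 Introduction

A forecasting system is reliable, or calibrated, if each forecast can be taken at face value. Bröcker (2020) tests this by summing the errors of all forecasts below a threshold and maximising the modulus of the sum over thresholds. At unit lead time, the normalised maximum is asserted to converge in distribution to $\kappa=\sup_{t\le1}|W(t)|$, with $W$ a Wiener process. The assumptions are stationarity, ergodicity, and conditions on moments and on the conditional density of the forecasts. We ask how far this universality extends, and what happens beyond that point.

Earlier work gives sufficient conditions for the Wiener limit. Stute (1997) treats independent data, Koul and Stute (1999) treat Markov chains with suitable transition densities, and Escanciano (2007) treats more general marked processes. For bounded errors, summable coefficients of absolute regularity suffice (Doukhan et al., 1995). Tsukuda and Nishiyama (2018) avoid the density condition by working in $L^2$, which does not control the supremum.

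In the other direction, forecasts that follow a binary search can sort their own errors by sign. This device is familiar from online learning (Littlestone, 1988). Qiao and Zhao (2025) use it to produce large cumulative errors for reliable but nonstationary forecasts, and our examples borrow it. To our knowledge, the possible limit laws for stationary systems have not been described before.

When the Wiener approximation fails, the cumulative error develops narrow spikes. These may sit anywhere on the Wiener path and may have random heights, so one might expect an intractable family of limits. For absolutely regular systems, however, the answer is simple. If $\mathscr K$ is the distribution function of $\kappa$, then $F$ occurs as a subsequential limit *if and only if $F/\mathscr K$ is nondecreasing*. The result resembles Khinchin's description of the subsequential limits of sums of independent variables, and our main example is the analogue of Doeblin's universal law (see Feller, 1971, Section XVII.9).

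Section 2 fixes the setting and Section 3 states the main results. Section 4 constructs the forecasting systems used as examples. Consequences for the size of the test are drawn in Section 5, and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Reliable systems and the uniform test

Let $(Y_k,f_k)$, $k\in\mathbb Z$, be the verification–forecast pairs. For probability forecasts and mean forecasts, the *error* is $\phi_k=Y_k-f_k$. For quantile forecasts of level $a\in(0,1)$, it is $\phi_k=1_{\{Y_k\le f_k\}}-a$. Reliability at unit lead time means that $\phi_k$ has mean zero given $f_k$ and all earlier pairs. Put $\mathcal F_k=\sigma\{(\phi_l,f_{l+1}):l\le k\}$.

**Assumption 1.**

1. The process $(\phi_k,f_k)$ is stationary and ergodic.
2. $\mathbb E(\phi_k\mid\mathcal F_{k-1})=0$.
3. The variance $\sigma^2=\mathbb E\phi_1^2$ is positive and finite, and the law of $f_1$ has no atoms.

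The cumulative error and the test statistic are
$$
\mathbf S_n(\zeta)=\frac1{\sqrt n}\sum_{k=1}^n\phi_k1_{\{f_k\le\zeta\}},\qquad
\tau_n=\frac1{\sqrt{\gamma_n}}\sup_\zeta|\mathbf S_n(\zeta)|.
$$
Here $\gamma_n$ is $n^{-1}\sum f_k(1-f_k)$ for probability forecasts, $n^{-1}\sum\phi_k^2$ for mean forecasts, and $a(1-a)$ for quantile forecasts. In each case $\gamma_n\to\sigma^2$. The covariance of $\mathbf S_n$ is $G(\zeta\wedge\zeta')$, where $G(\zeta)=\mathbb E(\phi_1^21_{\{f_1\le\zeta\}})$ is continuous.

The *uniform central limit theorem* is the statement that $\mathbf S_n\to W\circ G$ in distribution with respect to the supremum norm. It implies $\tau_n\to\kappa$ in distribution. The distribution function $\mathscr K$ of $\kappa$ is continuous, and is positive and strictly increasing on $(0,\infty)$ (Erdős and Kac, 1946).

Appendix A of Bröcker (2020) asserts the uniform central limit theorem under parts 1 and 2 of Assumption 1 together with the following condition. We refer throughout to the arXiv version of December 2020.

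**Assumption 2.** The law of $f_1$ given $\mathcal F_{-1}$ has a density $p(\cdot,\omega)$ with respect to an atomless $\sigma$-finite measure $\lambda$. For some $r>1$, both $\mathbb E|\phi_1|^{4r}$ and $\mathbb E(|\phi_1|^{4r}p(f_1,\omega))$ are finite.

Let $\beta(\ell)$ be the total variation distance between the joint law of $(\phi_k,f_k)_{k\le0}$ and $(\phi_k,f_k)_{k\ge\ell}$ and the product of their laws. The system is *absolutely regular* if $\beta(\ell)\to0$, however slowly.

## 3 Main results

By a *limit law* of a system we mean a limit in distribution of $\tau_n$ along a subsequence, taken in the compact space $[0,\infty]$. We identify it with its distribution function $F$.

**Theorem 1.** *If an absolutely regular system satisfies Assumption 1, then $F/\mathscr K$ is nondecreasing on $(0,\infty)$ for each of its limit laws $F$. Equivalently, each limit law is the law of*
$$
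\max(\kappa,Z),\qquad Z\in[0,\infty]\text{ independent of }\kappa. \tag{1}
$$

For the equivalence, note that $F/\mathscr K$ is right-continuous with limit at most one at infinity. If it is nondecreasing, it is therefore the distribution function of some $Z$.

There is no further restriction on the limit laws, even under Assumption 2.

**Theorem 2.** *For each of the three forecast types, there are reliable, absolutely regular systems satisfying Assumptions 1 and 2 with the following properties.*

*(a) One system has every law of the form (1) among its limit laws.*

*(b) For each $\theta>0$, there is a system for which, along the full sequence,*
$$
\mathbb P(\tau_n\le x)\to\mathscr K(x)\,e^{-\theta/x^2}\qquad(x>0).
$$

*(c) For one system, $\tau_n\to\infty$ in probability.*

*In the case of mean forecasts, the errors are independent standard normal variables, and the conditional Lebesgue density of $f_k$ given the past is at most one.*

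In (c), the test rejects a perfectly reliable system with probability tending to one. The mixing assumption in Theorem 1 cannot be dropped.

**Theorem 3.** *There is a reliable system of mean forecasts satisfying Assumptions 1 and 2 that has a limit law $F$ for which $F/\mathscr K$ fails to be nondecreasing.*

The proof of Theorem 1 has two ingredients. First, the heights of the spikes are asymptotically independent of the Wiener path on which they sit. Second, a Wiener path confined to a wider strip can be coupled so as to keep a greater distance from both edges at once. Together they show that spikes at arbitrary locations have the same effect in distribution as one spike at the left end of the forecast range, where the Wiener path vanishes. The examples put the spikes there.

## 4 Artificial forecasting systems

### 4.1 Episodes

Given a real *position* $X$ and an independent uniform variable $\eta$ on $(0,1)$, we generate a pair $(Y,f)$ as follows. Here $\mathscr N$ is the standard normal distribution function, and $\psi:\mathbb R\to(\frac12,\frac34)$ is an increasing homeomorphism.

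| Type | $f$ | $Y$ | $c$ |
|---|---|---|---|
| probability | $\psi(X)$ | $1_{\{\eta\le f\}}$ | $1/4$ |
| mean | $X$ | $X+\mathscr N^{-1}(\eta)$ | $(2\pi)^{-1/2}$ |
| quantile | $X$ | $X+\mathscr N^{-1}(\eta)-\mathscr N^{-1}(a)$ | $a(1-a)$ |

Given $X$, the error is centred, has variance at most one, and has all moments bounded uniformly in $X$. The last column gives $c=\lim_{X\to-\infty}\mathbb E(\phi^+\mid X)$. Positions and forecasts have the same order, so we apply thresholds to the positions.

Take disjoint intervals $I_1,I_2,\dots$ such that $I_m$ has length $m3^m$ and $I_{m+1}$ lies to the left of $I_m$. An *episode of length $m$* is generated as follows.

1. Choose a *starting interval* $J_0$ uniformly among the $m$ equal parts of $I_m$.
2. At step $i=1,\dots,m$, draw the position $X_i$ uniformly from the middle third of $J_{i-1}$, and generate a pair using a fresh $\eta$.
3. Let $J_i$ be the right third of $J_{i-1}$ if $\phi_i>0$, and the left third otherwise.

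All positive errors then have positions to the left of $J_m$, and all other errors have positions to its right. Thus $\zeta\mapsto\sum_i\phi_i1_{\{X_i\le\zeta\}}$ vanishes to the left of $J_0$, rises to $\sum\phi_i^+$, and falls to $\sum\phi_i$. It keeps this last value to the right of $J_0$. By Chebyshev's inequality for martingales, as $m\to\infty$,
$$
\sum_{i\le m}\phi_i^+=cm+o_P(m),\qquad \sum_{i\le m}\phi_i=O_P(\sqrt m). \tag{2}
$$

### 4.2 Stationary systems

A *length law* is a probability distribution $\rho$ on $\{1,2,\dots\}$ with $\rho(1)>0$ and finite mean $\mu$. Partition $\mathbb Z$ by a stationary renewal process with this law, and fill the pieces with independent episodes. We call the result the *$\rho$-system*. All the examples in Theorem 2 are of this kind.

The system is reliable, because each step uses a fresh $\eta$. The current episode and the current step within it form a stationary Markov chain, which regenerates at aperiodic times with finite mean. Such a chain is absolutely regular (see Bradley, 2005, Section 3), and hence so is the system.

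Given the partition, the starting intervals and all earlier steps, $X_k$ is uniform on an interval of length at least one. Its conditional density given the observed past is therefore at most one. Assumption 2 holds with $p\le1$, where $\lambda$ is Lebesgue measure or, for probability forecasts, its image under $\psi$. Assumption 1 holds as well.

### 4.3 Why Assumption 2 is insufficient

The tightness proof in Bröcker (2020) needs the function called $L_1$ there to be bounded. In the notation of that proof, this requires
$$
\int\big\{\mathbb E\big(\Phi_4(x,\omega)\,p(x,\omega)^2\big)\big\}^{1/2}\lambda(\mathrm dx)<\infty,
$$
where $\Phi_4$ is the conditional fourth moment of the error. Assumption 2 controls the same integral without the square root. For finite $\lambda$, the Cauchy–Schwarz inequality closes this gap. For $\sigma$-finite $\lambda$, Theorem 2 shows that it cannot be closed.

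## 5 Size considerations

Define $x_\alpha$ by $\mathscr K(x_\alpha)=1-\alpha$, and put $s(\alpha)=\limsup_n\mathbb P(\tau_n>x_\alpha)$.

**Corollary 4.** *Consider an absolutely regular system satisfying Assumption 1.*

*(a) For $0<\alpha'<\alpha<1$, we have $\liminf_n\mathbb P(\tau_n>x_\alpha)\ge\alpha$ and*
$$
\frac{1-s(\alpha')}{1-\alpha'}\ \ge\ \frac{1-s(\alpha)}{1-\alpha}.
$$
*In particular, correct asymptotic size at level $\alpha$ implies correct asymptotic size at every smaller level.*

*(b) The statistic $\tau_n$ converges in distribution to $\kappa$ if and only if the uniform central limit theorem holds.*

For instance, if the asymptotic size at nominal level 10% is at most 11%, then at nominal level 5% it is at most 6.1%. Part (b) shows that, in this class, the universal law cannot be obtained under conditions too weak for the uniform central limit theorem.

To prove (a), suppose that $\tau_n$ converges along a subsequence to $F=\mathscr KH$, where $H\le1$ is nondecreasing. Along that subsequence, the portmanteau theorem gives
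$$
\limsup\mathbb P(\tau_n\le x_\alpha)\le(1-\alpha)H(x_\alpha),\qquad
\liminf\mathbb P(\tau_n\le x_{\alpha'})\ge F(x_{\alpha'}-)\ge(1-\alpha')H(x_\alpha).
$$
Every subsequence has a convergent subsequence, so both inequalities follow. Part (b) is proved in Appendix A.4.

Theorem 1 also has a direct reading in terms of the $p$-value $1-\mathscr K(\tau_n)$. In any subsequential limit, it is distributed as the minimum of a uniform variable and an independent variable in $[0,1]$. By Theorem 2(a), the second variable can have any distribution.

## 6 Conclusions

For absolutely regular systems satisfying Assumption 1, what survives of universality is precisely the monotonicity of $F/\mathscr K$. Adding Assumption 2 does not exclude a single limit law.

Three questions remain open. We have not determined which of the laws (1) are limits along the full sequence, although Theorem 2 provides examples. We do not know whether strong mixing can replace absolute regularity in Theorem 1. Finally, Theorem 3 shows that ergodic systems have further limit laws, and these remain to be described.

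## Appendix A: Restrictions on the limit laws

### A.1 Maxima are asymptotically independent of uncorrelated sums

The first lemma adapts the self-bounding argument for suprema of empirical processes (see Bousquet, 2002). The transformation $M\mapsto1/(1+M)$ removes the need for any bound on the maximum.

**Lemma 5.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. centred random functions on a finite set. Suppose that they all vanish at one fixed point and that $N\max_\zeta\mathbb E\xi_1(\zeta)^2\le1$. Put*
$$
M=\max_\zeta\sum_i\xi_i(\zeta),\quad M_j=\max_\zeta\sum_{i\ne j}\xi_i(\zeta),\quad V=\frac1{1+M},\quad V_j=\frac1{1+M_j}.
$$
*Let $D_j$ be the value of $\xi_j$ at the first maximiser of $\sum_{i\ne j}\xi_i$. Then*
$$
V-V_j=-V_j^2D_j+e_j,\qquad \mathbb ED_j^2\le1/N,\qquad \mathbb E|e_j|\le9/N.
$$

*Proof.* The maximiser defining $D_j$ is independent of $\xi_j$. Hence $\mathbb E(V_jD_j)=0$ and $\mathbb ED_j^2\le1/N$.

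Let $\Delta_j=M-M_j$. Then $\Delta_j\ge D_j$. Also $\Delta_j\le\xi_j(\zeta^*)$ for a maximiser $\zeta^*$ of the full sum, so $\sum_j\Delta_j\le M$. Since $M\ge0$, the variables $u_j=V\Delta_j$ satisfy $\sum_ju_j\le1$.

We claim that $d_j:=u_j-V_jD_j\ge-4D_j^2$. If $|D_j|>\frac12$, this follows from $d_j\ge-2|D_j|$. Otherwise put $b=1+M_j\ge1$. As $y\mapsto y/(b+y)$ increases for $y>-b$,
$$
u_j=\frac{\Delta_j}{b+\Delta_j}\ge\frac{D_j}{b+D_j}\ge\frac{D_j}b-2D_j^2,
$$
which proves the claim.

Consequently
$$
\sum_j\mathbb E|d_j|\le\sum_j\mathbb Eu_j+8\sum_j\mathbb ED_j^2\le9 .
$$
Finally, $V-V_j=-V_ju_j=-V_j^2D_j-V_jd_j$. The bound on $e_j=-V_jd_j$ follows by symmetry in $j$. ∎

**Lemma 6.** *Fix an integer $A$. For each $n$, let $(s_j,\xi_j^1,\dots,\xi_j^A)$, $j\le N$, be i.i.d., where $N=N_n\to\infty$. Suppose that each family $\xi^r$ satisfies the hypotheses of Lemma 5, on an index set that may depend on $n$. Suppose that the $s_j$ are real and centred, and that*
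$$
N\mathbb Es_1^2\to v,\qquad N\mathbb E(s_1^2;|s_1|>\delta)\to0\ \ (\delta>0),\qquad \mathbb E\big(s_1\xi_1^r(\zeta)\big)=0\ \text{ for all }r,\zeta.
$$
*Put $L=\sum_js_j$, and let $\mathbf V=(V^1,\dots,V^A)$ be the transformed maxima. Then, for every $\Phi\in C^2([0,1]^A)$,*
$$
\mathbb E\big(e^{iL}\Phi(\mathbf V)\big)-e^{-v/2}\,\mathbb E\Phi(\mathbf V)\to0 .
$$

*Proof.* We derive a differential equation for $\chi_n(t)=\mathbb E(e^{itL}\Phi(\mathbf V))$, in the manner of Tikhomirov (1980). Let $L_1$ and $\mathbf V_1$ be formed with the first summand omitted.

Lemma 5 and $|V-V_1|\le1$ give $|V-V_1|^2\le2D_1^2+2|e_1|$ in each coordinate. Taylor's formula therefore yields
$$
\Phi(\mathbf V)=\Phi(\mathbf V_1)+\Gamma+R,\qquad \Gamma=-\sum_r\partial_r\Phi(\mathbf V_1)(V_1^r)^2D_1^r,
$$
where $\mathbb E\Gamma^2\le C/N$, $\mathbb E|R|\le C/N$ and $|R|\le C+|\Gamma|$. Given the other summands, $\Gamma$ is a fixed linear combination of values of the $\xi_1^r$. Hence $s_1\Gamma$ has conditional mean zero.

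Insert this expansion into
$$
\chi_n'(t)=iN\,\mathbb E\big(s_1e^{its_1}e^{itL_1}\Phi(\mathbf V)\big).
$$
The following three estimates are uniform in $t\in[0,1]$.

- The term containing $\Phi(\mathbf V_1)$ factorises. The Lindeberg condition gives $N\mathbb E(s_1e^{its_1})\to itv$, and $\mathbb E(e^{itL_1}\Phi(\mathbf V_1))=\chi_n(t)+O(N^{-1/2})$. This term is therefore $-tv\chi_n(t)+o(1)$.
- In the term containing $\Gamma$, we may replace $e^{its_1}$ by $e^{its_1}-1$. Its modulus is then at most $C\{N\mathbb E(s_1^2\min(s_1^2,4))\}^{1/2}=o(1)$.
- For any $\delta>0$, the term containing $R$ has modulus at most
$$
C\delta+N\mathbb E\big(|s_1|(C+|\Gamma|);|s_1|>\delta\big)=C\delta+o(1),
$$
by the Cauchy–Schwarz inequality and the Lindeberg condition.

Thus $\chi_n'(t)=-tv\chi_n(t)+o(1)$. Integration over $[0,1]$ proves the lemma. ∎

### A.2 A random walk confined to a strip

Let $w_i=W(i/m)$ for $0\le i\le m$. The next lemma uses a standard monotone coupling; see Karlin (1968) for the total positivity involved and Corwin and Hammond (2014) for similar couplings.

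**Lemma 7.** *For any $h_i^\pm\in[0,\infty]$, the probability*
$$
\mathbb P\big(-x+h_i^-\le w_i\le x-h_i^+\text{ for }1\le i\le m\ \big|\ \max_i|w_i|\le x\big)
$$
*is nondecreasing in $x>0$.*

*Proof.* For nonnegative functions, write $q\preceq q'$ if $q(z')q'(z)\le q(z)q'(z')$ whenever $z<z'$. This relation is preserved under products. For probability densities, it implies that the quantile functions are ordered.

Let $g$ be the Gaussian density of one step. Then $g(\cdot-y)\preceq g(\cdot-y')$ for $y\le y'$. Convolution with $g$ also preserves the relation, because for $y<y'$ the relevant difference equals
$$
\iint_{z<z'}\big[g(y-z)g(y'-z')-g(y-z')g(y'-z)\big]\big[q(z)q'(z')-q(z')q'(z)\big]\,\mathrm dz\,\mathrm dz'\ge0 .
$$

Condition the walk to lie in an interval $I$ at times $1,\dots,m$. It becomes a Markov chain whose $i$th step from $y$ has density proportional to $g(\cdot-y)1_Iu_i^I$. Here $u_m^I=1$ and $u_{i-1}^I=g*(1_Iu_i^I)$. Suppose that each endpoint of $I'$ is at least the corresponding endpoint of $I$. Then $1_I\preceq1_{I'}$, and by backward induction $u_i^I\preceq u_i^{I'}$.

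Generate all these chains by quantile transforms of the same $m$ independent uniform variables. The resulting path $Q^{I,y}$, started at $y$, is nondecreasing in $y$ and in both endpoints of $I$. It is also equivariant under translations. With $x'=x+\delta$ and $\delta>0$, we obtain
$$
Q^{[-x',x'],0}-\delta=Q^{[-x'-\delta,\,x],-\delta}\le Q^{[-x,x],0}\le Q^{[-x,\,x'+\delta],\delta}=Q^{[-x',x'],0}+\delta .
$$
So whenever $Q^{[-x,x],0}$ satisfies the constraints at $x$, the path $Q^{[-x',x'],0}$ satisfies them at $x'$. ∎

### A.3 Proof of Theorem 1

Rescale so that $\sigma=1$. Since $\gamma_n\to1$, we may replace $\tau_n$ by $\sup|\mathbf S_n|$.

*Independent blocks.* Put
$$
\ell=\lfloor n^{1/4}\rfloor,\qquad N=\big\lfloor\min\big(n^{1/8},\beta(\ell)^{-1/2}\big)\big\rfloor,\qquad b=\lfloor n/N\rfloor-\ell .
$$
Then $N\to\infty$, $b\to\infty$ and $Nb/n\to1$. Retain $N$ blocks of length $b$, separated by gaps of length $\ell$. The discarded terms contribute at most $N(\ell+1)\mathbb E|\phi_1|/\sqrt n\to0$ to the expected supremum norm.

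By induction on the blocks, their joint law is within $N\beta(\ell)\to0$ in total variation of the product law. We may therefore replace $\mathbf S_n$ by $B_1+\dots+B_N$, where the $B_j$ are independent copies of $n^{-1/2}\sum_{k\le b}\phi_k1_{\{f_k\le\cdot\}}$. Each $B_j$ is centred, with covariance $(b/n)G(\zeta\wedge\zeta')$.

*Separating the spikes from the path.* Fix $m$, and choose $-\infty=\zeta_0<\dots<\zeta_m=\infty$ with $G(\zeta_i)=i/m$. Let $\Pi$ interpolate a function between these points, linearly in $G(\zeta)$. Define
$$
w_{n,i}=\mathbf S_n(\zeta_i),\qquad M_{n,i}^\pm=\sup_{\zeta_{i-1}\le\zeta\le\zeta_i}\pm(\mathbf S_n-\Pi\mathbf S_n)(\zeta)\ \ge0 .
$$
Then
$$
\Big|\sup|\mathbf S_n|-\max_{1\le i\le m}\max_\pm\big(M_{n,i}^\pm\pm w_{n,i}\big)\Big|\le\max_i|w_{n,i}-w_{n,i-1}|. \tag{3}
$$
By right-continuity, each supremum $M_{n,i}^\pm$ can be replaced, with error $o_P(1)$, by a maximum over a deterministic finite set that depends on $n$ and contains $\zeta_i$.

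We apply Lemma 6 to the $2m$ families obtained by restricting $\pm(B_j-\Pi B_j)$ to these sets. We take $s_j=\sum_ic_iB_j(\zeta_i)$, with arbitrary fixed $c_i$. The hypotheses hold for the following reasons.

- The residual $B_j-\Pi B_j$ vanishes at every $\zeta_i$, and its variance is at most $b/n\le1/N$.
- For each $i$, the covariance $G(\zeta\wedge\zeta_i)$ is unchanged by $\Pi$. Hence the residual is uncorrelated with $s_j$.
- The variable $\sqrt{n/b}\,s_1$ is a normalised sum of $b$ stationary ergodic martingale differences. It converges to a normal law with the same second moment (Billingsley, 1961). Its square is therefore uniformly integrable, which gives the Lindeberg condition.

Now take a subsequence along which $\tau_n$ converges to $F$. Along a further subsequence, $(w_{n,i})$ and $(M_{n,i}^\pm)$ converge jointly, the latter in $[0,\infty]^{2m}$. By Lemma 6, the limits are $(w_i)=(W(i/m))$ and a vector $(M_i^\pm)$ that is *independent* of $(w_i)$.

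*Monotonicity.* Let $F_m$ be the distribution function of $\max_i\max_\pm(M_i^\pm\pm w_i)$, and let $\mathscr K_m$ be that of $\max_i|w_i|$. Conditioning on $(M_i^\pm)$ and applying Lemma 7 shows that $F_m/\mathscr K_m$ is nondecreasing.

Put $\omega_m=\max_i|w_i-w_{i-1}|$. By (3), for every $\delta>0$,
$$
F(x-\delta)-\mathbb P(\omega_m>\delta)\le F_m(x)\le F(x+\delta)+\mathbb P(\omega_m>\delta). \tag{4}
$$
As $m\to\infty$, we have $\omega_m\to0$ and $\mathscr K_m\to\mathscr K$. Thus $F/\mathscr K$ is nondecreasing on the continuity points of $F$, and by right-continuity on all of $(0,\infty)$. ∎

### A.4 Proof of Corollary 4(b)

The uniform central limit theorem implies convergence of $\tau_n$ by continuous mapping. Conversely, suppose that $\tau_n\to\kappa$ in distribution. The event defining $F_m(x)$ implies both $\max|w_i|\le x$ and $\max M_i^\pm\le2x$. By independence,
$$
\mathbb P(\max M_i^\pm\le2x)\ge F_m(x)/\mathscr K_m(x).
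$$
This holds for every subsequential limit. With (4) and $F=\mathscr K$, it gives
$$
\limsup_n\mathbb P\big(\sup|\mathbf S_n-\Pi\mathbf S_n|\ge3x\big)\le1-\frac{\mathscr K(x-\delta)-\mathbb P(\omega_m>\delta)}{\mathscr K_m(x)} .
$$
The right side tends to zero as $m\to\infty$ and then $\delta\to0$. For fixed $m$, we have $\Pi\mathbf S_n\to\Pi(W\circ G)$ in distribution. The latter process converges uniformly to $W\circ G$ as $m\to\infty$, and the claim follows. ∎

## Appendix B: The examples

### B.1 A limit theorem for systems built from episodes

For length laws, put $\|\rho-\rho'\|=\sum_mm|\rho(m)-\rho'(m)|$.

**Lemma 8.** *Let $\|\rho_n-\rho\|\to0$. Let $\mu$ be the mean of $\rho$, and $\sigma^2$ the error variance of the $\rho$-system. Let $\Lambda$ be a measure on $(0,\infty)$ with $\Lambda(z,\infty)<\infty$ for all $z>0$. Suppose that*
$$
\frac n\mu\,\rho_n\{m:cm>z\sigma\sqrt n\}\to\Lambda(z,\infty) \tag{5}
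$$
*at all continuity points $z>0$, and that*
$$
\lim_{K\to\infty}\limsup_n\sum_{K<m\le\sqrt n/K}m^4\Big(\rho_n(m)^2+\frac{\rho_n(m)}n\Big)=0. \tag{6}
$$
*Then $\tau_n$, computed in the $\rho_n$-system, converges in distribution to the law with distribution function $\mathscr K(x)e^{-\Lambda(x,\infty)}$.*

*Proof.* The episodes containing the times $1$ and $n$ have size-biased lengths, which are tight. They contribute $o_P(1)$ to $\mathbf S_n$, and we discard them.

The remaining episodes are the first $N_n\le n$ of an i.i.d. sequence. Let $N_{n,m}$ of them have length $m$. The lengths are uniformly integrable, so the weak law of large numbers gives
$$
N_n/n\to1/\mu,\qquad N_{n,m}/n\to\rho(m)/\mu
$$
in probability. Episodes longer than $K$ occupy an expected fraction of time that is uniformly small for large $K$. Applying the law of large numbers to the other episodes shows that $\gamma_n\to\sigma^2$ in probability.

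Let $\mathbf S_{n,m}$ be the contribution to $\mathbf S_n$ from episodes of length $m$. It vanishes to the left of $I_m$ and is constant to the right of $I_m$. Given the lengths, the episodes are independent. Fix $K$ and distinguish three ranges.

*Short episodes, $m\le K$.* Given the lengths, $\mathbf S_{n,m}$ is a normalised sum of $N_{n,m}$ i.i.d. centred functions whose law does not depend on $n$. Each is a sum of $m$ terms $\phi1_{\{X\le\zeta\}}$. Such terms form a VC subgraph class with square-integrable envelope, and hence a Donsker class (van der Vaart and Wellner, 1996, Sections 2.5–2.6).

By reliability, the covariance is a continuous function of $\zeta\wedge\zeta'$. Hence the conditional law of $\sup|\sum_{m\le K}\mathbf S_{n,m}|$ given the lengths converges in probability to the law of $\sigma_K\kappa$. Here $\sigma_K^2$ is the part of $\sigma^2$ due to short episodes, and $\sigma_K\to\sigma$ as $K\to\infty$.

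*Medium episodes, $K<m\le\sqrt n/K$.* Fix $m$ and a step $i\le m$. Given the lengths and the positions at step $i$, the $N_{n,m}$ errors at that step are independent and centred. Order them by position and apply Doob's inequality in $L^4$. Minkowski's inequality over $i$ then gives
$$
\mathbb E\sup|\mathbf S_{n,m}|^4\le Cm^4\,\frac{\mathbb EN_{n,m}^2}{n^2}\le Cm^4\Big(\rho_n(m)^2+\frac{\rho_n(m)}n\Big).
$$
For the last step, note that $N_{n,m}$ is dominated by a binomial variable with parameters $n$ and $\rho_n(m)$.

The totals $\mathbf S_{n,m}(\infty)$ are conditionally independent and centred. By Doob's inequality, the largest of their partial sums, taken in decreasing order of $m$, has second moment at most $4\sum_{m>K}m\rho_n(m)$.

At each $\zeta$, the medium contribution consists of one such partial sum and at most one further term $\mathbf S_{n,m}(\zeta)$. By (6), its supremum tends to zero in probability as $n\to\infty$ and then $K\to\infty$.

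*Long episodes, $m>\sqrt n/K$.* Let $m_n^*$ be the greatest length among the $N_n$ episodes. By (5) and $N_n/n\to1/\mu$,
$$
\frac{c\,m_n^*}{\sigma\sqrt n}\to Z\ \text{ in distribution},\qquad \mathbb P(Z\le x)=e^{-\Lambda(x,\infty)} .
$$
The number of long episodes is tight, also by (5). Two of them share a starting interval with conditional probability at most $K/\sqrt n$, so all their starting intervals are distinct with probability tending to one.

By (2), the supremum modulus of the long contribution is within $c/K+o_P(1)$ of $cm_n^*/\sqrt n$. To the right of all their starting intervals, this contribution is $o_P(1)$.

*Conclusion.* The long episodes lie to the left of the short ones. Up to errors that vanish as $n\to\infty$ and then $K\to\infty$, we therefore have
$$
\sup|\mathbf S_n|=\max\Big(\sup\Big|\sum_{m\le K}\mathbf S_{n,m}\Big|,\ \frac{c\,m_n^*}{\sqrt n}\Big).
$$
The second entry is a function of the lengths, while the conditional limit law of the first is deterministic. The two entries are thus asymptotically independent, which proves the lemma. ∎

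### B.2 Proof of Theorem 2

Section 4.2 has verified the assumptions for every $\rho$-system. It remains to choose the length laws.

*(a)* Let $\Lambda$ be a finite measure with finite support in $(0,\infty)$. The functions $e^{-\Lambda(x,\infty)}$ are exactly the distribution functions of finitely supported laws on $[0,\infty)$ with an atom at zero. These laws are dense among all laws on $[0,\infty]$. Choose $\Lambda_1,\Lambda_2,\dots$ running through a countable dense family, with each member repeated infinitely often. Fix a metric for weak convergence on $[0,\infty]$.

We construct finitely supported length laws $\rho^{(j)}$ and increasing integers $n_j$, starting from $\rho^{(0)}=\delta_1$ and $n_0=1$. Given $\rho^{(j-1)}$, with its constants $\mu$ and $\sigma$, put
$$
\rho_n=\rho^{(j-1)}+\frac\mu n\sum_z\Lambda_j\{z\}\big(\delta_{\lceil z\sigma\sqrt n/c\rceil}-\delta_1\big).
$$
For large $n$ this is a length law, and $\|\rho_n-\rho^{(j-1)}\|=O(n^{-1/2})$. Condition (5) holds with $\Lambda_j$. The sum in (6) vanishes for large $K$ and $n$.

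By Lemma 8, we can choose $n_j>n_{j-1}$ so that $\rho^{(j)}:=\rho_{n_j}$ has the following two properties.

- In the $\rho^{(j)}$-system, the law of $\tau_{n_j}$ is within $1/j$ of $\mathscr K(x)e^{-\Lambda_j(x,\infty)}$.
- $\|\rho^{(j)}-\rho^{(j-1)}\|\le2^{-j-1}/n_{j-1}$.

The $\rho^{(j)}$ converge to a length law $\rho$ with $\rho(1)\ge\frac12$ and $n_j\|\rho-\rho^{(j)}\|\le2^{-j}$.

For any two length laws $\rho$ and $\rho'$, the laws of the first $n$ pairs differ by at most $n\|\rho-\rho'\|$ in total variation. Indeed, the episode covering time $1$ has length $m$ and is at step $i\le m$ with probability $\rho(m)/\mu$. This episode can be coupled with failure probability at most $\|\rho-\rho'\|$, and so can each of the next $n-1$ episodes.

In the $\rho$-system, the law of $\tau_{n_j}$ therefore approaches the $j$th target. Every member of the dense family thus gives a limit law. The set of limit laws is closed, so it contains all laws of the form (1).

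*(b)* Take $m_0\ge3$ and $0<A\le m_0$. Put $\rho(m)=2A/m^3$ for $m\ge m_0$, and place the remaining mass at $1$. Apply Lemma 8 with $\rho_n=\rho$. The sum in (6) is $O(1/K)$, and (5) holds with
$$
\Lambda(z,\infty)=\theta/z^2,\qquad \theta=Ac^2/(\mu\sigma^2).
$$
The parameter $\theta$ is continuous in $A$ and tends to zero with $A$. Since $\mu\le4$ and $\sigma\le1$, it is at least $m_0c^2/4$ at $A=m_0$. As $m_0$ is arbitrary, every $\theta>0$ is attained.

*(c)* Take $\rho(m)$ proportional to $m^{-5/2}$. With probability tending to one, the first $\lfloor n/(2\mu)\rfloor$ episodes that start after time $1$ end before time $n$. With probability tending to one, they also include an episode of length at least $n^{3/5}$, since the expected number of these is of order $n^{1/10}$.

Among the first $n$ episodes, the expected number of pairs of such episodes with a common starting interval is at most
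$$
n^2\sum_{m\ge n^{3/5}}\rho(m)^2/m=O(1/n).
$$
The episode covering time $1$ has bounded length in probability. By (2), $\mathbf S_n$ therefore rises by at least $(c+o_P(1))\,n^{1/10}$ within one starting interval. Since $\gamma_n\to\sigma^2$, we obtain $\tau_n\to\infty$. ∎

### B.3 Proof of Theorem 3

Here a spike is triggered by a large sum of past errors, which destroys its independence from the Wiener path.

Let the $\phi_k$ be independent standard normal variables, and put $Y_k=f_k+\phi_k$. Take rapidly increasing primes $n_j$, with $m_j=\lfloor n_j^{2/3}\rfloor\ge2$ strictly increasing and $\sum_jm_j/n_j<\infty$. Take independent phases $\Theta_j$, uniform modulo $n_j$.

Suppose that $l\equiv\Theta_j \pmod{n_j}$ and
$$
|\phi_{l-n_j+1}+\dots+\phi_l|>\sqrt{n_j}.
$$
Then we run an episode of *level $j$* and length $m_j$ at times $l+1,\dots,l+m_j$. It is steered by the errors $\phi_k$ at those times and uses its own independent randomisation.

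By the Borel–Cantelli lemma, only finitely many episodes are running at any time $k$. Let $f_k$ be the position of the one with the highest level. If none is running, draw $f_k$ uniformly from $I_1$.

This system is a factor of the product of an ergodic rotation and an i.i.d. sequence, so it is stationary and ergodic. Reliability and Assumption 2 hold as in Section 4.2.

Fix $n_1,\dots,n_{j-1}$, omit the levels above $j$, and let $n=n_j\to\infty$. Let $l\in[1,n]$ be the time congruent to $\Theta_j$, so that $l/n$ is asymptotically uniform. Put $T_n=n^{-1/2}(\phi_{l-n+1}+\dots+\phi_l)$. With probability tending to one, $l\le n-m_j$. There are then two cases.

- If $|T_n|>1$, a complete episode of level $j$ lies in $[1,n]$. By (2), $\tau_n\to\infty$ on this event.
- If $|T_n|\le1$, the first $n$ pairs are those of the system with levels below $j$.

Write $\mathbf S_n^\circ$ for the cumulative error of the system with levels below $j$. Given its phases, that system is periodic in law and finitely dependent. Splitting time into residue classes gives finitely many i.i.d. sequences, so $\mathbf S_n^\circ$ is asymptotically tight by the Donsker property used in Lemma 8.

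Let $l/n\to u$. The central limit theorem for finitely dependent variables gives $(\mathbf S_n^\circ,T_n)\to(W\circ G,T)$ in distribution. The limit is jointly Gaussian, $G$ is continuous with $G(\infty)=1$, and
$$
\operatorname{Var}T=1,\qquad \operatorname{Cov}\big(T,W(G(\zeta))\big)=uG(\zeta).
$$
Hence $T=uW(1)+\sqrt{1-u^2}\,\xi$, with $\xi$ standard normal and independent of $W$. Averaging over $u$, we find that $\tau_n$ converges to the law
$$
F(x)=\mathbb E\big(1_{\{\kappa\le x\}}h(W(1))\big),\qquad h(y)=\int_0^1\mathbb P\big(|uy+\sqrt{1-u^2}\,\xi|\le1\big)\,\mathrm du .
$$

This law does not depend on the lower levels. We may therefore choose the $n_j$ successively so that the law of $\tau_{n_j}$, with levels above $j$ omitted, is within $1/j$ of $F$. We may also require that $\sum_{i>j}(n_j+m_i)/n_i\to0$. This sum bounds the probability that a higher level affects the first $n_j$ pairs. Thus $F$ is a limit law of the full system.

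Finally, $F(x)/\mathscr K(x)=\mathbb E(h(W(1))\mid\kappa\le x)$. The function $h$ is continuous, and $h(y)<h(0)$ for $y\ne0$. The ratio therefore tends to $h(0)$ as $x\to0$, and to the strictly smaller value $\mathbb Eh(W(1))$ as $x\to\infty$. ∎
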